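\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Et}{\widetilde{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\Q}{\mathcal{Q}}

\title{The Price of Locality in\\ Stochastic Automatic Differentiation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the \emph{Storchastic} framework, every stochastic node has its own gradient estimator, which draws samples given the values of the node's parents. Such local estimators combine without bias. We ask how much variance the restriction to local sampling costs. The \emph{price of locality} of a graph is the largest factor by which the best local estimator can lose to the best unbiased estimator of any kind, in worst-case variance per cost evaluation. For gradients we determine the price of every tree exactly, by an entropy formula. It is $(k/(k-1))^{k-1}<e$ for $k$ independent nodes, quasi-polynomial for balanced binary trees, and $2^{k-2}$ for a Markov chain. An explicit estimator with one cost evaluation attains the upper bounds. For derivatives of order $n$, the price is finite exactly when any two parents of a common child are adjacent. It equals $(n+1)^{k-2}$ for a chain, and is bounded uniformly in $k$ for independent nodes.
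\end{abstract}

\section{Introduction}
Stochastic automatic differentiation (AD) builds an estimator for the derivative of an expected cost out of rules for individual sampling steps \cite{schulman,dice}. The \emph{Storchastic} framework of van Krieken, Tomczak and ten Teije \cite{storchastic} makes these rules interchangeable. Each node has a proposal distribution, a weighting function, a gradient function and a control variate. The main theorem of \cite{storchastic} says that unbiasedness, at any order of differentiation, can be checked one node at a time.

The purpose of this freedom is to reduce variance, which raises a question about the framework itself. Suppose that we make the best possible choice at every node. How far can we still be from an estimator designed for the whole graph?

There is reason to expect a large gap. Samples should go where the derivative of the joint distribution is large, and this is governed by a \emph{sum} of scores, whereas local sampling produces a \emph{product} of proposals. Moreover, several samples per node multiply the number of cost evaluations, and importance sampling at every node multiplies the weights. Parmas and Sugiyama \cite{parmas} met the second problem for independent variables, and accepted a bias to avoid it.

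We show that the size of the gap is decided by the shape of the graph. For independent nodes it is always less than a factor $e$. For a Markov chain it can be exponential, although every node has only one parent. Our contributions are:
\begin{enumerate}
\item We define the price of locality and reduce it to a problem about a single proposal distribution (Sections \ref{sec:problem} and \ref{sec:reduction}).
\item We prove Theorem \ref{thm:tree}, an exact formula for the price of every tree at first order (Section \ref{sec:trees}).
\item For independent nodes, we give a one-sample \emph{Storchastic} estimator within a factor $e$ of every unbiased estimator, and show that $e$ cannot be lowered (Section \ref{sec:indep}).
\item For every order of differentiation, we characterize the graphs of finite price, find the exact price of a chain, and bound the price of independent nodes (Section \ref{sec:any}).
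\end{enumerate}

\section{Background}
We write $H$ for entropy and $h$ for binary entropy, both in nats. The Euclidean norm is $\|\cdot\|$, and $\|(u,b)\|=(\|u\|^2+b^2)^{1/2}$.

\subsection{Stochastic Computation Graphs}
We record only the dependencies between stochastic nodes. They form a directed acyclic graph $G$ on topologically ordered nodes $1,\dots,k$. A \emph{model} on $G$ consists of finite sample spaces and a distribution
\[
p(x;\theta)=\prod_{i=1}^k p_i(x_i\mid x_{\pa(i)};\theta).
\]
The factors are smooth in $\theta\in\R^d$ near $0$, and their supports do not depend on $\theta$. We put $P=p(\cdot\,;0)$, and let $\Q(G)$ be the set of all distributions that factorize over $G$ in this way.

Each evaluation of the \emph{cost} at $x$ returns an independent draw $C\in[-1,1]$ whose law depends only on $x$. Its mean is $f(x)$. The quantity to be estimated is
\[
\nabla_\theta^{(n)}\E[C]\big|_{\theta=0}=\sum_x D(x)f(x),\qquad D(x)=\nabla_\theta^{(n)}p(x;\theta)\big|_{\theta=0},\qquad n\ge1 .
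\]
We leave out direct dependence of the cost on $\theta$, which ordinary AD handles.

\subsection{Local Estimators}
An \emph{estimator with budget $M$} is a randomized procedure that knows the model, evaluates the cost $M$ times, and returns a value $\hat g$ that is unbiased for every cost. It may be adaptive and nonlinear.

\emph{Storchastic} chooses its evaluation points by growing a tree. For each branch $x_{<i}$ generated so far, it draws a fresh list of $M_i$ values of node $i$, from a proposal that depends on the branch through $x_{\pa(i)}$.\footnote{This is the definition in Section 3.2.1 of \cite{storchastic}. If nodes are grouped into partitions, $G$ is the graph of the partitions. Letting a proposal read all earlier values, as the notation in the appendix of \cite{storchastic} allows, amounts to taking $G$ complete.} The values within a list may be dependent. The cost is evaluated at the $M=\prod_iM_i$ leaves.

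We call an estimator \emph{local} if its evaluation points are generated in this way. Its output may be any function of the samples and the observed costs, so all weighting functions, gradient functions and control variates are allowed. Extra values at which a control variate evaluates the cost count as members of the list. The proposals may be designed with full knowledge of the model.

\subsection{Problem Statement}\label{sec:problem}
The \emph{risk} of an estimator is $M\cdot\sup\E\|\hat g-\E\hat g\|^2$, where the supremum is over all costs. Averaging independent runs does not change it.

\begin{definition}
The \emph{price of locality} of $G$ at order $n$ is
\[
\kappa_n(G)=\sup\ \frac{\inf\{\text{risk of a local estimator}\}}{\inf\{\text{risk of an estimator}\}},
\]
where the supremum is over the models on $G$ with $d=1$ and $D\neq0$.
\end{definition}

Taking $d=1$ corresponds to directional derivatives. Our results for trees and independent nodes at first order hold with the same constants for every $d$.

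\section{The Price of Locality}

\subsection{Reduction to a Single Proposal}\label{sec:reduction}
For a distribution $q$ on configurations, define
\[
V(q)=\sum_x\frac{\|D(x)\|^2}{q(x)},\qquad \|D\|_1=\sum_x\|D(x)\|,\qquad \pi(x)=\frac{\|D(x)\|}{\|D\|_1},
\]
with $0/0=0$.

\begin{proposition}\label{prop:reduce}
The infimum of the risk is $V(\pi)=\|D\|_1^2$ over all estimators, and $\inf_{q\in\Q(G)}V(q)$ over local estimators.
\end{proposition}

The proof, in Appendix \ref{app:reduce}, is a Cram\'er--Rao argument. The local infimum is approached by one-sample \emph{Storchastic} estimators with proposal $q_i$, weight $\bot(p_i/q_i)$, gradient function $\log p_i$ and no control variate. Here $\bot$ is the stop-grad operator.

Thus $V$ measures the variance that remains when a control variate cannot predict the cost. It is also the criterion that \cite{parmas} minimizes for a single node.

\subsection{The Exact Price of a Tree}\label{sec:trees}
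We call $G$ a \emph{tree} if it is connected and every node has at most one parent. Its \emph{leaves} are the nodes of degree one in the undirected graph. For a distribution $\nu$ on the leaves and an edge $vw$, let $\nu_{vw}$ be the mass that lies on one side of that edge.

\begin{theorem}\label{thm:tree}
For every tree $G$ with at least two nodes,
\[
\log\kappa_1(G)=\max_\nu\Psi(\nu),\qquad \Psi(\nu)=\sum_{\text{edges }vw}h(\nu_{vw})-H(\nu).
\]
The value is the same if models with any number $d$ of parameters are allowed.
\end{theorem}

To read the formula, suppose that the gradient comes from a rare event at one leaf, distributed according to $\nu$, and that each edge behaves differently according to which side that leaf is on. A global estimator picks the leaf once, which takes $H(\nu)$ nats. A local estimator has to guess the side again at every edge. The theorem says that this situation can occur, and that no model is worse, whatever cancellations take place among its scores.

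The proof is in Appendix \ref{app:tree}. The upper bound comes from one pass through the tree, which summarizes each subtree by three quantities. The same three quantities give an upper bound on $V$ and a lower bound on $\|D\|_1$, and the optimality conditions for $\nu$ make the two bounds fit together.

The function $\Psi$ is concave, by \eqref{eq:concave} below. So the uniform distribution is optimal whenever the automorphisms of the undirected tree act transitively on its leaves. This gives the following values.
\begin{center}
\begin{tabular}{l|l}
Tree & $\kappa_1$\\ \hline
Star with $m$ leaves & $(m/(m-1))^{m-1}$\\
$m\geq2$ paths of $\ell$ edges joined at one end & $m^{\ell-1}(m/(m-1))^{\ell(m-1)}$\\
Balanced binary tree with $k=2^{\ell+1}-1$ nodes & $2^{\ell^2/2+O(\ell)}$\\
Chain with $k$ nodes & $2^{k-2}$
\end{tabular}
\end{center}

\subsection{Independent Nodes}\label{sec:indep}
Independent nodes can be viewed as a star with a constant centre. Write $s_i=\nabla_\theta\log p_i$ for the score of node $i$ at $\theta=0$.

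\begin{corollary}\label{cor:indep}
For $k\ge2$ independent nodes, $\kappa_1=(k/(k-1))^{k-1}$, which increases to $e$. For every $d$, unless $s_2,\dots,s_k$ all vanish, a risk of at most $(k/(k-1))^{k-1}\|D\|_1^2$ is achieved by proposals of the form
\begin{equation}\label{eq:proposal}
q_i(x_i)\ \propto\ p_i(x_i)\sqrt{1+t^2\|s_i(x_i)-m_i\|^2}.
\end{equation}
\end{corollary}

For $i\ge2$, the vector $m_i$ minimizes the normalizing constant of \eqref{eq:proposal}, and $m_1=-\sum_{i\ge2}m_i$. The common scalar $t$ solves $t^2\sum_{i\ge2}\sigma_i^2=1$, where $\sigma_i^2$ is the mean of $\|s_i-m_i\|^2$ under the distribution proportional to $p_i^2/q_i$.

Where scores are small, \eqref{eq:proposal} is close to $p_i$, as in the score function estimator. Where they are large, it is roughly proportional to $\|\nabla_\theta p_i\|$, as in a measure-valued derivative. The score function alone has no such guarantee: in the model of Appendix \ref{app:indep}, its risk is $k/\eta$ for arbitrarily small $\eta$, while $\|D\|_1^2\le k^2$.

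\subsubsection{Example: Discrete Variational Autoencoder}
The autoencoder in \cite{storchastic} has 20 latent variables, which are independent given a data point. For each data point and every encoder, \eqref{eq:proposal} has risk within a factor $(20/19)^{19}<2.66$ of the optimum, using one decoder pass. If the 20 variables form a Markov chain, with unrestricted sample spaces, the corresponding factor is $2^{18}$.

\subsection{Derivatives of Any Order}\label{sec:any}
An \emph{immorality} is a pair of non-adjacent nodes with a common child.

\begin{theorem}\label{thm:dag}
Let $n\ge1$. If $G$ has an immorality, then $\kappa_n(G)=\infty$. Otherwise $\kappa_n(G)\le(n+1)^{s}$, where $s$ is the number of nodes $i$ with $\pa(i)\ne\{1,\dots,i-1\}$. For the chain $1\to\dots\to k$ with $k\geq2$, this is exact: $\kappa_n=(n+1)^{k-2}$.
\end{theorem}

\begin{theorem}\label{thm:any}
For each $n$ there is a constant $C_n$ with the following property. Every model with $d=1$ and any number of independent nodes has a product proposal $q$ with $V(q)\le C_n\|D\|_1^2$ at all orders $0,\dots,n$ simultaneously. Any such constant satisfies $C_n\ge2^n$.
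\end{theorem}

The proofs are in Appendices \ref{app:dag} and \ref{app:any}. For Theorem \ref{thm:any}, we show that all but boundedly many nodes together have a bounded effect on the derivatives, and we treat the two groups separately.

The loss on chains has a simple cause. By the Leibniz rule, $\pi(x_i\mid x_{<i})$ depends only on $x_{i-1}$ and on the first $n$ derivatives of $L_{i-1}=\sum_{j<i}\log p_j$. Algorithm 1 of \cite{storchastic} already passes $L_{i-1}$ down its recursion, but does not hand it to the proposal. If the proposal could read these derivatives, the price of a chain would be $1$.

\section{Related Work}
Surrogate losses for stochastic computation graphs were developed in \cite{schulman,dice,storchastic}. Weber et al.\ \cite{weber} study baselines that minimize the variance of individual terms. Other systems, such as ADEV \cite{adev} and GradInf \cite{gradinf}, can treat different branches of a run differently. Such estimators need not be local in our sense, and our lower bounds show what this freedom can be worth.

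The closest work is by Parmas and Sugiyama \cite{parmas}. They derive the optimal proposal $q\propto|\nabla_\theta p|$ for one variable. They observe that using it in every coordinate makes the variance of the weights grow exponentially, and they drop the weights of the other coordinates, which introduces bias in general. Corollary \ref{cor:indep} keeps all the weights and loses less than a factor $e$ against the best unbiased estimator. Papini et al.\ \cite{papini} find the optimal trajectory distribution for policy gradients and project it onto a class of policies. Their guarantees assume that the projection error is small. We determine the worst error caused by factorization alone.

Optimal product proposals go back to VEGAS \cite{lepage}. For Bayesian networks with evidence, it is known that the optimal proposal may need additional edges \cite{yuan}, and Yu and van Engelen \cite{yu} give a Kullback--Leibler lower bound for the error. Lemma \ref{lem:entropy} is a standard bound of that kind, and the role of immoralities is familiar from this literature. We know of no earlier worst-case analysis for derivatives. Trees are where the two problems differ: conditioning on evidence preserves their factorization, while differentiation does not.

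A non-sharp constant in Corollary \ref{cor:indep} can be derived from moment inequalities such as those of Johnson and Schechtman \cite{js}. The reciprocal of our sharp constant is the largest squared overlap of the quantum W state with a product state \cite{wei}, and this analogy suggested \eqref{eq:proposal}. Lemma \ref{lem:auerbach} is the usual sensitivity bound for subspaces of $L_1$; compare \cite{langberg}. The use of one-variable polynomial inequalities in Appendix \ref{app:any} comes from the theory of polynomial chaos \cite{kwapien}.

\section{Conclusion}
We measured how much variance is lost by sampling locally in stochastic AD. The loss is less than a factor $e$ for gradients through independent nodes, follows an entropy formula on trees, and is unbounded in the presence of an immorality.

These are worst-case statements. Smooth or structured costs can benefit from couplings and control variates in ways that our risk does not reward, and the extremal models use very unequal probabilities. The exact price of other graphs without immoralities remains open, as does the growth rate of the best constant $C_n$.

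\appendix

\section{Reduction to a Single Proposal}\label{app:reduce}

\begin{proof}[Proof of Proposition \ref{prop:reduce}]
Take an estimator of finite risk, with evaluation points $x^1,\dots,x^M$ and observations $C_1,\dots,C_M$. Consider costs with values $\pm1$ and mean $f$, and write $\E_0$ for expectation when $f=0$. The law of a run under $f$ has density $\prod_j(1+f(x^j)C_j)$ with respect to its law under $f=0$. Unbiasedness therefore reads
\[
\E_0\Big[\hat g\prod_{j=1}^M\big(1+f(x^j)C_j\big)\Big]=\sum_xD(x)f(x).
\]
Both sides are polynomials in $f$. Comparing constant and linear terms gives $\E_0\hat g=0$ and $\E_0[\hat gZ_x]=D(x)$, where $Z_x=\sum_jC_j\mathbf 1\{x^j=x\}$.

When $f=0$, each $C_j$ is a fair sign independent of everything before it. So the $Z_x$ are orthogonal and $\E_0Z_x^2=Mq(x)$, where $q$ is the law of a uniformly chosen evaluation point. Bessel's inequality gives $M\,\E_0\|\hat g\|^2\ge V(q)$. Cauchy--Schwarz gives $V(q)\ge\|D\|_1^2$.

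For a local estimator, let $q_i(\cdot\mid x_{\pa(i)})$ be the law of a uniformly chosen member of the list at node $i$. Then $q=\prod_iq_i\in\Q(G)$.

Conversely, if $V(q)<\infty$, draw $x\sim q$ and return $D(x)C/q(x)$. This is unbiased, has risk at most $V(q)$, and is local if $q\in\Q(G)$.
\end{proof}

The last estimator is the $n$-th derivative of the \emph{Storchastic} surrogate loss with the components given in Section \ref{sec:reduction}. To make it unbiased at all orders, replace $q_i$ by $(1-\epsilon)q_i+\epsilon p_i$. This multiplies $V$ by at most $(1-\epsilon)^{-k}$.

Noise in the cost is not essential for the usual estimators. Suppose that the points are not adaptive and that $\hat g=c_0+\sum_xc(x)f(x)$ for deterministic $f$. Then $\E c(x)=D(x)$ and $\Pr(c(x)\ne0)\le Mq(x)$. By Cauchy--Schwarz, the variance averaged over uniformly random sign functions $f$ is at least $V(q)/M-\sum_x\|D(x)\|^2$. Appending a uniform tag with $N$ values to node $k$ divides the last term by $N$ and changes neither infimum in Proposition \ref{prop:reduce}.

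All our lower bounds on the price use the next lemma.

\begin{lemma}\label{lem:entropy}
For every $q\in\Q(G)$,
\[
\log\frac{V(q)}{\|D\|_1^2}\ \ge\ \Gamma(\pi):=\sum_iH_\pi(x_i\mid x_{\pa(i)})-H_\pi(x).
\]
\end{lemma}
\begin{proof}
The left side is $\log\E_\pi[\pi/q]\ge\E_\pi\log(\pi/q)$, and $-\E_\pi\log q_i\ge H_\pi(x_i\mid x_{\pa(i)})$.
\end{proof}

On fixed sample spaces $\Gamma$ is continuous. Hence $\log\kappa_n(G)\ge\Gamma(\pi)$ also when $\pi$ is a limit of distributions that arise from models. Attaching independent fair signs to nodes does not change $\Gamma$.

\section{The Price of a Tree}\label{app:tree}
If $k=2$, every distribution factorizes over $G$ and $\Psi=0$. We assume $k\ge3$ in the proof of Theorem \ref{thm:tree}.

\subsection{The Lower Bound}
Fix $\nu$ and a large integer $N$. Node $v$ takes a height $y_v\in\{1,\dots,N\}$. Let $P(y)\propto\lambda^{\sum_vy_v}$ on the configurations in which adjacent heights differ by exactly one. This is a product of edge factors on a tree, so it factorizes over $G$. Each leaf $z$ also carries a sign $\varepsilon_z$, with conditional probability $(1+\theta\varepsilon_zb_z(y_z))/2$, where
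\[
b_z(y_z)=\nu_z\,\lambda^{-ky_z-\sum_v\mathrm{dist}(v,z)}.
\]
Then
\[
D(y,\varepsilon)\ \propto\ \sum_z\varepsilon_z\nu_z\,\lambda^{\sum_v(y_v-y_z-\mathrm{dist}(v,z))}.
\]
The exponent is at most zero. It equals zero exactly on the set $F_z$ of configurations with $y_v=y_z+\mathrm{dist}(v,z)$ for all $v$. The sets $F_z$ are disjoint, and $N-k\le|F_z|\le N$.

As $\lambda\to\infty$, the distribution $\pi$ therefore converges to the following law. Choose a leaf $Z$ with probability proportional to $\nu_z|F_z|$, choose $y$ uniformly in $F_Z$, and add independent fair signs.

Under this law, $H(y)\le H(Z)+\log N$, and the height of the node without parents has entropy at least $\log(N-k)$. For an edge $v\to w$, the difference $y_w-y_v$ indicates on which side of the edge $Z$ lies. If $k\le j\le N-k$, each $F_z$ contains exactly one configuration with $y_v=j$, so the law of $Z$ given $y_v=j$ is $\nu$. As $N\to\infty$, it follows that $H(y_w\mid y_v)\to h(\nu_{vw})$ and $H(Z)\to H(\nu)$. Lemma \ref{lem:entropy} gives $\log\kappa_1(G)\ge\Psi(\nu)$.

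\subsection{Optimality Conditions}
Call a node \emph{internal} if it is not a leaf, and let $g(t)=-(1-t)\log(1-t)$. Each $h(\nu_{vw})$ is the sum of the values of $g$ at the masses of the two sides of the edge. Assign to each endpoint the term of the opposite side. The terms assigned to leaves add up to $H(\nu)$, so
\begin{equation}\label{eq:concave}
\Psi(\nu)=\sum_{v\text{ internal}}\ \sum_{K\text{ component of }G-v}g(\nu(K)).
\end{equation}

Fix a maximizer $\nu$. Re-root the tree at a leaf $r$ with $\nu_r>0$, and let $o$ be the neighbour of $r$. Until the end of Appendix \ref{app:upper}, children and descendants refer to this rooting. A distribution that factorizes over one rooting of a tree factorizes over every rooting, so $\Q(G)$ is unchanged.

For $j\neq r$, let $\alpha_j\le1-\nu_r<1$ be the mass of the leaves in the subtree of $j$. Write $j\succ v$ if $j$ is a strict descendant of $v$. Define
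\[
\rho_o=1,\qquad \rho_j=\frac{\rho_v\alpha_v}{1-\alpha_j}\quad\text{for a child $j$ of $v\ne r$},\qquad R_v=\prod_{j\succ v}\frac1{1-\alpha_j}.
\]

\begin{lemma}\label{lem:kkt}
We have $\alpha_v>0$ for internal $v$, $\rho_j\ge1$ for all $j\ne r$, and $\log R_o=\Psi(\nu)$.
\end{lemma}
\begin{proof}
In this notation, \eqref{eq:concave} becomes
\begin{equation}\label{eq:rooted}
\Psi=\sum_{j\succ o}g(\alpha_j)-\sum_{v\text{ internal}}\alpha_v\log\alpha_v .
\end{equation}
Moving mass from $r$ to another leaf $z$ increases $\alpha$ equally along the path from $o$ to $z$. If an internal node on this path had $\alpha_v=0$, the directional derivative of $\Psi$ would be $+\infty$, contradicting maximality. So $\alpha_v>0$ for all internal $v$, and the derivative is
\[
\sum_{\text{edges }v\to j\text{ on the path}}\log\frac{1-\alpha_j}{\alpha_v}=-\log\rho_z .
\]
Hence $\rho_z\ge1$. If $\nu_z>0$, mass can also be moved back, so $\rho_z=1$.

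Along the path, $\alpha$ is non-increasing, and therefore so are the ratios $\alpha_v/(1-\alpha_j)$. Thus $\log\rho$ is a concave sequence that is nonnegative at both ends. It is nonnegative throughout.

Finally, expanding $\sum_{z\ne r}\nu_z\log\rho_z=0$ edge by edge gives
\[
\sum_{v\text{ internal}}\alpha_v\log\alpha_v=\sum_{j\succ o}\alpha_j\log(1-\alpha_j).
\]
Substituting this in \eqref{eq:rooted} yields $\Psi=-\sum_{j\succ o}\log(1-\alpha_j)$.
\end{proof}

\subsection{One Sampling Step}
Let $\mu(y)>0$, $X(y)\in\R^d$ and $\beta(y)\ge0$ be functions on a finite set, and let $t>0$. Put
\[
\varphi(y)=\big(1+t^2\|X(y)-m\|^2+t^2\beta(y)^2\big)^{1/2},
\]
where $m$ is the minimizer of the strictly convex function $m\mapsto\sum\mu\varphi$. Define
\[
c=\sum\mu/\varphi,\qquad q=\frac{\mu\varphi}{\sum\mu\varphi},\qquad \sigma^2=\Et\big[\|X-m\|^2+\beta^2\big],
\]
where $\Et$ is expectation under the distribution $\mu/(c\varphi)$.

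\begin{lemma}\label{lem:step}
For all $u\in\R^d$, $b\ge0$ and $\rho\ge1$,
\begin{align}
\sum\mu\,\|(u+X,\,b+\beta)\|&\ \ge\ c\,\|(u+m,\,b+t\sigma^2)\|,\label{eq:stepL}\\
\sum\frac{\mu^2}{q}\big(\|u+X\|^2+\rho\beta^2+b\big)&\ \le\ (1+t^2\sigma^2)\,c^2\big(\|u+m\|^2+\rho\sigma^2+b\big).\label{eq:stepU}
\end{align}
The quantity $t^2\sigma^2$ is continuous in $t$ and tends to $0$ as $t\to0$. It either vanishes for all $t$ or tends to $\infty$ as $t\to\infty$.
\end{lemma}
\begin{proof}
Stationarity in $m$ says that $\Et X=m$. Also $\sum\mu\varphi=c\,\Et\varphi^2=c(1+t^2\sigma^2)$. Hence $\mu^2/q$ is $(1+t^2\sigma^2)c^2$ times the distribution $\mu/(c\varphi)$. Since $\Et\|u+X\|^2=\|u+m\|^2+\Et\|X-m\|^2$ and $\rho\ge1$, this proves \eqref{eq:stepU}.

For \eqref{eq:stepL}, extend $\Et$ by an independent fair sign $\varepsilon$, and set $Y=(X-m,\varepsilon\beta)\in\R^{d+1}$ and $w=(u+m,0)+Y$. Then $\Et Y=0$, $\Et\|Y\|^2=\sigma^2$ and $\varphi^2=1+t^2\|Y\|^2$. Expanding the squares, the cross terms cancel:
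\begin{align*}
\|w-tbY\|^2+(b+t\langle Y,w\rangle)^2
&=\|w\|^2+b^2+t^2b^2\|Y\|^2+t^2\langle Y,w\rangle^2\\
&\le\varphi^2(\|w\|^2+b^2)\ \le\ \varphi^2\,\|(u+X,\,b+\beta)\|^2 .
\end{align*}
The left side of \eqref{eq:stepL} is $c\,\Et[\varphi\|(u+X,b+\beta)\|]$. By the last display and Jensen's inequality, it is at least
\[
c\,\big\|\Et\big(w-tbY,\ b+t\langle Y,w\rangle\big)\big\|=c\,\|(u+m,\,b+t\sigma^2)\|.
\]

The minimizer $m$ is unique and lies in the convex hull of the values of $X$. So $m$ and $\sigma$ are continuous and bounded in $t$. If $X$ is constant and $\beta=0$, then $\sigma=0$. Otherwise, since $c\le\sum\mu$,
\[
1+t^2\sigma^2=\frac{\sum\mu\varphi}{c}\ \ge\ t\,\frac{\min_{m'}\sum\mu\|(X-m',\beta)\|}{\sum\mu}\ \longrightarrow\ \infty .\qedhere
\]
\end{proof}

\subsection{The Upper Bound}\label{app:upper}
Take any model on $G$, with any $d$. On the support of $P$ we have $D=PS$, where the total score $S=\sum_{v\to j}s_{vj}(x_v,x_j)$ is a sum of $\R^d$-valued edge terms. Let $S_v$ be the sum of the terms on the edges below $v$, and let $P_v$ be the law of the strict descendants of $v$ given $x_v$.

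\begin{lemma}\label{lem:induct}
For every $v\ne r$ and every $x_v$ of positive probability, there are $c_v>0$, $m_v\in\R^d$, $\beta_v\ge0$ and a proposal $Q_v$ for the strict descendants of $v$ such that, for all $u\in\R^d$ and $b\ge0$,
\begin{align}
\sum P_v\,\|(u+S_v,\,b)\|&\ \ge\ c_v\,\|(u+m_v,\,b+\beta_v)\|,\label{eq:L}\\
\sum\frac{P_v^2}{Q_v}\big(\|u+S_v\|^2+b\big)&\ \le\ R_v\,c_v^2\big(\|u+m_v\|^2+\rho_v\beta_v^2+b\big).\label{eq:U}
\end{align}
Under $Q_v$, each node is drawn given only the value of its parent.
\end{lemma}
\begin{proof}
For a leaf, take $c_v=1$, $m_v=0$ and $\beta_v=0$. Let $v$ be internal, assume the lemma for its children, and fix $x_v$. Sums and products over $j$ run over the children of $v$.

For a number $\tau>0$, apply Lemma \ref{lem:step} to each child $j$ with
\[
\mu(y)=P(x_j=y\mid x_v)\,c_j(y),\quad X(y)=s_{vj}(x_v,y)+m_j(y),\quad \beta(y)=\beta_j(y),\quad t_j=\frac{\tau}{1-\alpha_j},
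\]
on the values $y$ of positive conditional probability. Call the resulting quantities $\hat c_j$, $\hat m_j$, $\sigma_j$ and $q_j$. Under $Q_v$, draw each $x_j$ from $q_j$ and then its descendants from $Q_j$, independently for different $j$. Put
\[
c_v=\prod_j\hat c_j,\qquad m_v=\sum_j\hat m_j,\qquad \beta_v=\sum_jt_j\sigma_j^2 .
\]

The branches below $v$ are independent given $x_v$, so we can sum them out one at a time, absorbing the scores of the remaining branches into $u$. By \eqref{eq:L} for $j$, followed by \eqref{eq:stepL}, summing out branch $j$ produces the factor $\hat c_j$, adds $\hat m_j$ to $u$, and adds $t_j\sigma_j^2$ to $b$. This proves \eqref{eq:L} for $v$.

In the same way, apply \eqref{eq:U} for $j$ and then \eqref{eq:stepU} with $\rho=\rho_j$, which Lemma \ref{lem:kkt} permits. The left side of \eqref{eq:U} is then at most
\[
c_v^2\,\prod_jR_j(1+t_j^2\sigma_j^2)\cdot\Big(\|u+m_v\|^2+\sum_j\rho_j\sigma_j^2+b\Big).
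\]
It remains to choose $\tau$ so that
\begin{equation}\label{eq:need}
\sum_j\rho_j\sigma_j^2=\rho_v\beta_v^2\qquad\text{and}\qquad\prod_j(1-\alpha_j)(1+t_j^2\sigma_j^2)\le1 .
\end{equation}
If all $\sigma_j$ vanish identically, any $\tau$ works. Otherwise, Lemma \ref{lem:step} and the intermediate value theorem give a $\tau$ with
\[
\sum_j(1-\alpha_j)t_j^2\sigma_j^2=\alpha_v,\qquad\text{that is,}\qquad\tau\beta_v=\alpha_v .
\]
For this $\tau$,
\[
\sum_j\rho_j\sigma_j^2=\rho_v\alpha_v\sum_j\frac{\sigma_j^2}{1-\alpha_j}=\frac{\rho_v\alpha_v\beta_v}{\tau}=\rho_v\beta_v^2 .
\]
The factors of the product in \eqref{eq:need} are $1-\alpha_j+\tau t_j\sigma_j^2$. Their arithmetic mean is $1$, because $\sum_j\alpha_j=\alpha_v=\tau\beta_v$. So their product is at most $1$.
\end{proof}

To finish, define $F(x_r,x_o)=c_o\,\|(s_{ro}+m_o,\,\beta_o)\|$ and $Z=\E_PF$. Use Lemma \ref{lem:induct} at $o$ with $u=s_{ro}(x_r,x_o)$ and $b=0$. Inequality \eqref{eq:L} gives $Z\le\E_P\|S\|=\|D\|_1$. Since $\rho_o=1$, inequality \eqref{eq:U} gives
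\[
\sum\frac{P_o^2}{Q_o}\|S\|^2\le R_oF^2 .
\]
In particular $D$ vanishes wherever $F$ does, so $Z>0$. Let $q$ draw the pair $(x_r,x_o)$ with probability $P(x_r,x_o)F/Z$ and the other nodes from $Q_o$. Then $q\in\Q(G)$ and
\[
V(q)\le R_oZ^2\le e^{\Psi(\nu)}\|D\|_1^2 .
\]
Together with Proposition \ref{prop:reduce} and the lower bound, this proves Theorem \ref{thm:tree}. \qed

\subsection{Independent Nodes}\label{app:indep}
\begin{proof}[Proof of Corollary \ref{cor:indep}]
Add a constant node $o$ as a common parent. Distributions that factorize over this star are exactly the product distributions. Apply the construction above with $\nu$ uniform and $r=1$. Then $R_o=(k/(k-1))^{k-1}$, all $t_j$ equal one number $t$, and $\tau\beta_o=\alpha_o$ becomes $t^2\sum_{j\ge2}\sigma_j^2=1$. Thus $\beta_o=1/t$, and the proposal $p_1F/Z$ of node $1$ also has the form \eqref{eq:proposal}.

For the lower bound, let every node take the value $0$ with probability $1-\eta$ and the values $\pm1$ with probabilities $(\eta\pm\theta)/2$. As $\eta\to0$, $\pi$ tends to the uniform distribution on the $2k$ configurations with exactly one nonzero coordinate. For this distribution,
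\[
\Gamma=kh(1/k)-\log k=(k-1)\log\frac k{k-1}.\qedhere
\]
\end{proof}

\section{General Graphs and Chains}\label{app:dag}
Auerbach's lemma states that every finite-dimensional normed space has a basis of unit vectors in which each coordinate of a vector is at most its norm in absolute value.

\begin{lemma}\label{lem:auerbach}
For a linear space $U$ of real functions on a finite set with $\dim U\le n+1$, there is a distribution $q$ such that $|u|\le(n+1)\|u\|_1\,q$ pointwise for all $u\in U$.
\end{lemma}
\begin{proof}
Average the absolute values of the elements of an Auerbach basis of $(U,\|\cdot\|_1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dag}]
\emph{Graphs with an immorality.} Let $u$ and $v$ be non-adjacent parents of $w$. Let $x_u,x_v$ be independent and uniform on $\{1,\dots,N\}$. Let $x_w=\pm1$ with probabilities $(1\pm\theta^n\mathbf 1\{x_u=x_v\})/2$, and make all other nodes constant. Under $\pi$, the value $x_u=x_v$ is uniform and $x_w$ is an independent sign. All parents of $u$ and $v$ are constant, so $\Gamma(\pi)=\log N$, which is unbounded.

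\emph{Graphs without immoralities.} Fix $i$, and let $K$ be the connected component of $i$ in the undirected graph induced on $\{i,\dots,k\}$. No node outside $K$ has a parent in $K$.

If $u\notin K$ is a parent of a node in $K$, then $u<i$, and we claim that $u\in\pa(i)$. Take a shortest path from $u$ to $i$ whose interior lies in $K\setminus\{i\}$. If the interior were nonempty, its largest node would have both of its neighbours on the path as parents. These would be adjacent, giving a shorter path. This proves the claim.

Consequently $p(x;\theta)=p_K(x_K\mid x_{\pa(i)};\theta)\,p_{K^c}(x_{K^c};\theta)$. By the Leibniz rule, for fixed $x_{K^c}$ the function $x_K\mapsto D(x)$ lies in the span of the derivatives of $p_K$ of orders $0,\dots,n$. This span depends only on $x_{\pa(i)}$. Lemma \ref{lem:auerbach} gives a distribution $\hat q$ with
\[
\pi(x_K\mid x_{K^c})\le(n+1)\,\hat q(x_K\mid x_{\pa(i)}).
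\]
Sum over $x_{K\setminus\{i\}}$ and average over $x_{K^c}$ given $x_{<i}$. This gives $\pi(x_i\mid x_{<i})\le(n+1)q_i(x_i\mid x_{\pa(i)})$, where $q_i$ is a marginal of $\hat q$. When $\pa(i)=\{1,\dots,i-1\}$, take $q_i=\pi(\cdot\mid x_{<i})$ instead. Then $\pi\le(n+1)^sq$, so $V(q)/\|D\|_1^2=\E_\pi[\pi/q]\le(n+1)^s$.

\emph{Chains.} Here $s=k-2$, so only the lower bound remains. Node $i$ takes a position $y_i\in\mathbb Z^{n+1}$ with coordinates indexed by $0,\dots,n$. We require that $y_1\in\{1,\dots,N\}^{n+1}$ and that every step $y_{i+1}-y_i$ is a standard basis vector. On these paths let $P(y)\propto\lambda^{y_{k,n}-y_{1,0}}$, which is a Markov chain.

Node $1$ also carries signs $\varepsilon_1,\dots,\varepsilon_n$, and node $k$ carries signs $\varepsilon_1',\dots,\varepsilon_n'$. With $\varepsilon_0=\varepsilon'_0=1$, their conditional probabilities are
\[
2^{-n}\sum_{j=0}^n\theta^j\varepsilon_j\lambda^{y_{1,0}-y_{1,j}}\qquad\text{and}\qquad 2^{-n}\sum_{j=0}^n\theta^j\varepsilon'_j\lambda^{y_{k,n-j}-y_{k,n}} .
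\]
Extracting the coefficient of $\theta^n$ gives
\[
D\ \propto\ \sum_{j=0}^n\varepsilon_j\varepsilon'_{n-j}\,\lambda^{y_{k,j}-y_{1,j}} .
\]
The exponent counts the steps in direction $j$. In the limit $\lambda\to\infty$, under $\pi$ the start $y_1$ is uniform, all steps take one common direction chosen uniformly and independently of $y_1$, and the signs are independent and fair. So $H(y)=H(y_1)+\log(n+1)$. Away from the boundary of the box, $y_i$ carries no information about the direction, so $H(y_{i+1}\mid y_i)\to\log(n+1)$ as $N\to\infty$. Hence $\Gamma\to(k-2)\log(n+1)$.
\end{proof}

\section{Independent Nodes at Any Order}\label{app:any}
This appendix proves Theorem \ref{thm:any}. The letters $K_1,K_2,\dots$ denote constants that depend only on $n$.

\paragraph{Setup.}
Let $A=\R[\theta]/(\theta^{n+1})$. Let $W_i=1+X_i\in A$ be the Taylor polynomial of $p_i(x_i;\theta)/p_i(x_i;0)$. Under $P$, the $X_i$ are independent, have mean zero and have no constant term. For a set $B$ of nodes and a linear functional $\ell$ on $A$, put
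\[
W_B=\prod_{i\in B}W_i,\qquad [\ell]_B=\E|\ell(W_B)|.
\]
We omit $B$ when it is the set of all nodes. Since $W_B=\E[W\mid x_B]$, we have $[\ell]_B\le[\ell]$. Every derivative of $p$ of order at most $n$ has the form $P\,\ell(W)$. So it suffices to find a product distribution $q$ with
\begin{equation}\label{eq:goal}
\sum\frac{P^2}{q}\,\ell(W)^2\le C_n[\ell]^2\qquad\text{for all }\ell .
\end{equation}

We may assume that $[\cdot]$ is a norm. To see this, add a node with $W_0=1+\eta\sum_{j=1}^n\varepsilon_j\theta^j$, where the $\varepsilon_j$ are fair signs. This makes $[\cdot]$ a norm. Removing that node from a product proposal does not increase the left side of \eqref{eq:goal}, by Cauchy--Schwarz. Now let $\eta\to0$ and take a limit point of the proposals.

For $a\in A$ write $\ell_a=\ell(a\,\cdot)$, and let $|a|$ be the operator norm of $\ell\mapsto\ell_a$ with respect to $[\cdot]$. This is a norm on $A$ with $|1|=1$ and $|ab|\le|a||b|$.

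The expression $W_B(t)=\prod_{i\in B}(1+tX_i)$ is a polynomial in $t$ of degree at most $n$. For $t\in[0,1]$, it is the average of $W_{B'}$ over random subsets $B'\subseteq B$ that keep each node independently with probability $t$. So $\E\,\omega(W_B(t))\le\E\,\omega(W_B)$ for every seminorm $\omega$ on $A$. Markov's polynomial inequality says that $\max_{[0,1]}|\psi'|\le2n^2\max_{[0,1]}|\psi|$ when $\deg\psi\le n$. By duality it extends to polynomials with values in a seminormed space, and so
\begin{equation}\label{eq:markov}
\E\,\omega\big(\tfrac{d}{dt}W_B(t)\big)\le2n^2\,\E\,\omega(W_B),\qquad0\le t\le1 .
\end{equation}

\begin{lemma}\label{lem:heavy}
There is a set $J$ of at most $K_1$ nodes such that $\E\big|\sum_{i\notin J}X_i\big|\le K_2$.
\end{lemma}
\begin{proof}
Call $B$ \emph{light} if $[\ell]_{B^c}\ge[\ell]/2$ for all $\ell$. Let $B$ contain each node independently with probability $\delta=(32n^29^{n+1})^{-1}$. If $[\ell]=1$, then Jensen's inequality and \eqref{eq:markov} give
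\[
\E_B[\ell]_{B^c}\ \ge\ \E|\ell(W(1-\delta))|\ \ge\ 1-2n^2\delta .
\]
Since $[\ell]_{B^c}\le1$, we get $\Pr([\ell]_{B^c}<3/4)\le8n^2\delta$. The unit sphere of $[\cdot]$ has a $1/4$-net of at most $9^{n+1}$ points. A union bound over this net shows that $B$ is light with probability at least $3/4$.

Let $\ell^0,\dots,\ell^n$ be an Auerbach basis for $[\cdot]$. For a fixed light $B$ and any $a$, we have $|a|\le\sum_j[\ell^j_a]\le2\sum_j[\ell^j_a]_{B^c}$. Taking $a=W_B$ and averaging gives $\E|W_B|\le2\sum_j[\ell^j]=2(n+1)$. Then \eqref{eq:markov} at $t=0$ gives $\E|\sum_{i\in B}X_i|\le4n^2(n+1)$. Averaging over $B$, we find
\[
\E\Big|\sum_iw_iX_i\Big|\le4n^2(n+1),\qquad w_i=\Pr(i\in B\text{ and }B\text{ is light}).
\]

Let $J=\{i:w_i<\delta/2\}$. For $i\in J$, the indicators of $\{i\in B\}$ and $\{B\text{ is light}\}$ have covariance at most $-\delta/4$. The events $\{i\in B\}$ are independent, so Bessel's inequality gives $\#J\cdot(\delta/4)^2/\delta\le1/4$. Thus $\#J\le4/\delta$.

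Multiplying independent centred summands by numbers in $[0,1]$ does not increase the expected norm of their sum. Hence $\E|\sum_{i\notin J}X_i|\le8n^2(n+1)/\delta$.
\end{proof}

\paragraph{Nodes outside $J$.}
By John's theorem, $A$ has a Euclidean norm with $|a|\le\|a\|\le\sqrt{n+1}\,|a|$. It satisfies $\|ab\|\le\sqrt{n+1}\,\|a\|\|b\|$. Let $T=(\sum_{i\notin J}\|X_i\|^2)^{1/2}$, and let $T_i$ be the same expression without the term $i$. Symmetrization and the Khintchine--Kahane inequality bound $\E T$ by an absolute constant times $\E\|\sum_{i\notin J}X_i\|$. So $\E T\le K_3$ by Lemma \ref{lem:heavy}. As $T_i$ is independent of $X_i$, Jensen's inequality gives
\[
K_3\ \ge\ \E T\ \ge\ \sum_{i\notin J}\E\frac{\|X_i\|^2}{\|X_i\|+T_i}\ \ge\ \sum_{i\notin J}\E\frac{\|X_i\|^2}{\|X_i\|+K_3}.
\]
Therefore $\gamma_i=\E\min(\|X_i\|,\|X_i\|^2)$ satisfies $\sum_{i\notin J}\gamma_i\le K_3(1+K_3)$.

For $i\notin J$, take $q_i\propto p_i\varphi_i$ with $\varphi_i=\max(1,\|X_i\|)$. Then $\E\varphi_i\le1+\gamma_i$ and $\E[\|X_i\|^2/\varphi_i]=\gamma_i$. Since $\E X_i=0$, we also have $\|\E[X_i/\varphi_i]\|\le\gamma_i$. For fixed $a\in A$, it follows that
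\[
\sum\frac{p_i^2}{q_i}\|aW_i\|^2=\E\varphi_i\cdot\E\frac{\|a\|^2+2\langle a,aX_i\rangle+\|aX_i\|^2}{\varphi_i}\le e^{K_4\gamma_i}\|a\|^2 .
\]
Applying this to one node after another gives
\begin{equation}\label{eq:light}
\sum\frac{P_{J^c}^2}{q_{J^c}}\,|W_{J^c}|^2\le K_5 .
\end{equation}

\paragraph{Nodes in $J$.}
For $i\in J$, take $q_i$ from Lemma \ref{lem:auerbach}, applied to the space of functions $p_i\,\ell(W_i)$. Using that lemma in one coordinate after another gives $P_J|\ell(W_J)|\le(n+1)^{K_1}[\ell]_J\,q_J$ for all $\ell$. Hence
\[
\sum\frac{P_J^2}{q_J}\,\ell(W_J)^2\le(n+1)^{K_1}[\ell]^2 .
\]
Apply this to $\ell_a$ with $a=W_{J^c}$, use $[\ell_a]\le|a|\,[\ell]$, and sum over $x_{J^c}$ using \eqref{eq:light}. This proves \eqref{eq:goal} with $C_n=(n+1)^{K_1}K_5$.

\paragraph{The lower bound.}
Take $n$ nodes as in Appendix \ref{app:indep}, and one further such node with $\theta^n$ in place of $\theta$. At order $n$, as $\eta\to0$, $\pi$ tends to an equal mixture of two cases: only the further node is nonzero, or exactly the other $n$ nodes are nonzero. In both cases the nonzero values are independent fair signs. This distribution has $\Gamma=n\log2$, so $C_n\ge2^n$. \qed

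\end{document}
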